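# The Chvátal Rank of Matching Polytopes of Partitioned Hypergraphs

Claude

*Autonomous unpublished manuscript*

We study how many rounds of Chvátal–Gomory cuts turn the standard LP-relaxation into the matching or perfect matching polytope of a partitioned hypergraph with $n$ vertices per side. For the complete partitioned hypergraph with parts of size two the answer is $\Theta(n^3)$. Moreover, adding a bounded number of hyperedges of size four to a suitable bipartite graph with $O(n)$ edges already forces $\Omega(n^2)$ rounds. This order is the worst possible for a bounded number of such hyperedges.

## 1 Introduction

Partitioned hypergraphs with parts of size one are bipartite graphs, and their matching LP is integral. Beckenbach and Borndörfer [1] show that part of this good behaviour survives for part size $d$, where the integrality gap is at most $2\sqrt d$. They also begin a polyhedral study, in particular of the complete partitioned hypergraph $D_n$ with parts of size two. It covers dimensions, trivial inequalities, clique inequalities, and generalized odd set inequalities.

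We determine how far such inequalities are from a complete description. The fractional matching and perfect matching polytopes of $D_n$ have Chvátal rank $\Theta(n^3)$, although they have only $\frac54n^2$ variables. The lower bound persists if we first add all valid inequalities with integral coefficients of absolute value at most $2^{\kappa n^2}$, for a constant $\kappa>0$.

The main step is an example that is almost a bipartite graph. It has $O(n)$ edges and a bounded number of hyperedges of size four. Its incidence matrix therefore has bounded subdeterminants, and its matching problem is solvable in polynomial time. Nevertheless, its rank is quadratic in the number of variables, which is the largest order possible for a polytope in the unit cube.

## 2 Definitions

We use the terminology of [1, 2].

**Definition.** Let $H=(V\cup W,E)$ be a hypergraph with disjoint *sides* $V,W$ of size $n$ and $|e\cap V|=|e\cap W|\ge1$ for all $e\in E$. It is *partitioned* with part size at most $d$ if the sides can be split into *parts* of at most $d$ vertices such that each hyperedge meets only one part of each side. Hyperedges of size two are *edges*, and all others are *proper*. We write $m=|E|$ and denote the number of proper hyperedges by $p$.

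If $A$ is the incidence matrix of $H$, then
$$\mathrm P^{\rm LP}_M(H)=\{x\ge0 : Ax\le 1\},\qquad \mathrm P^{\rm LP}_{PM}(H)=\{x\ge0 : Ax= 1\}.$$
Their integer hulls are $\mathrm P_M(H)$ and $\mathrm P_{PM}(H)$. All their points satisfy $\|x\|_1\le n$.

**Definition.** For even $n$, split the sides of $K_{n,n}$ into pairs $V^i$ and $W^j$, $1\le i,j\le n/2$. Adding all hyperedges $V^i\cup W^j$ gives $D_n$. Adding only the $n/2$ disjoint hyperedges $V^i\cup W^i$ gives $D_n^-$.

**Definition.** Let $P$ be a rational polytope with integer hull $P_I$. Its *Chvátal closure* $P'$ consists of the $x\in P$ with $c^Tx\le\lfloor\max_{y\in P}c^Ty\rfloor$ for all integral $c$. The $t$-th iterate is $P^{(t)}$. The *Chvátal rank* of $P$ is the least $t$ with $P^{(t)}=P_I$.

Besides the total unimodularity of bipartite incidence matrices, we use two standard facts (see [10]).

* **(F1)** $P'$ is a rational polytope, and $F^{(t)}=F\cap P^{(t)}$ for every face $F$ of $P$.
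* **(F2)** A cone $\{y: Ny\le0\}$ with integral $N\neq0$ is generated by integral vectors whose entries are bounded by the largest absolute value of a subdeterminant of $N$.

All constants hidden in $O$ and $\Omega$ are absolute.

## 3 Chvátal Rank

Chvátal, Cook, and Hartmann [3] prove rank lower bounds for several combinatorial relaxations. None of these exceeds the number of variables. For arbitrary polytopes in $[0,1]^m$, Eisenbrand and Schulz [5] prove the upper bound $O(m^2\log m)$, and Del Pia [4] improves it to $O(m^2)$. Rothvoß and Sanità [9] attain $\Omega(m^2)$ with the convex hull of a knapsack polytope and one fractional point.

For $D_n$, the result of [4] gives $O(n^4)$. We obtain a better bound by adapting the scaling argument of [5]. The idea of avoiding the logarithm by a Dirichlet-type volume estimate over many scales is due to Del Pia [4]. We prove the version that we need.

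**Lemma 1.** *For $y\in\mathbb R^D$ and $j\ge1$, let $\delta_j$ be the least distance in the maximum norm between $\mathbb Z^D$ and a point $\tau y$ with $3^{-j}\le\tau\le3^{1-j}$. Then $\sum_j\delta_j\le2D$.*

*Proof.* Fix $0<\theta\le\frac12$. Let $U(T)$ be the set of points of the torus $\mathbb R^D/\mathbb Z^D$ within distance $\theta/2$ of $\{\tau y:0\le\tau\le T\}$. Its volume is nondecreasing in $T$ and lies in $[\theta^D,1]$.

If $\delta_j>\theta$ and $T=3^{-j}$, then $U(T)$ and $U(T)+2Ty$ are disjoint subsets of $U(3T)$, so the volume at least doubles. Hence at most $D\log_2(1/\theta)$ indices have $\delta_j>\theta$. Integrating over $\theta$ proves the claim. □

**Lemma 2.** *Let $H$ be a partitioned hypergraph and let $P$ be $\mathrm P^{\rm LP}_M(H)$ or $\mathrm P^{\rm LP}_{PM}(H)$. If $P_I=\emptyset$, then $P^{(p)}=\emptyset$. Otherwise, let $y\in\mathbb R^D$, and let $c\ne0$ be an integral vector each of whose entries is an entry of $y$ or a sum of two entries of $y$. Then $c^Tx$ has the same maximum on $P^{(t)}$ and on $P_I$ for some $t=O(n(D+p)+\log\|c\|_\infty)$.*

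*Proof.* A face of $P$ has *level* $k$ if it arises by fixing all but $k$ variables of proper hyperedges to $0$ or $1$. Faces of level $0$ are integral or empty. A polytope on which $0<x_e<1$ holds for some fixed $e$ has empty closure. By (F1) and induction, a face $F$ of level $k$ without integral points therefore has $F^{(k)}=\emptyset$. This proves the first claim.

Put $\tau_0=1$ and let $\tau_j$ attain $\delta_j$. Let $c_j$ be a nearest integral vector to $\tau_jc$, and put $r_j=\|c_j-\tau_jc\|_\infty$. Then $c_0=c$, $r_0=0$, and $r_j\le\min\{\frac12,2\delta_j\}$ for $j\geq1$. Also $c_J=0$ for some $J=O(1+\log\|c\|_\infty)$. As $1\le\tau_j/\tau_{j+1}\le9$, we have
$$\|c_j-(\tau_j/\tau_{j+1})c_{j+1}\|_\infty\le r_j+9r_{j+1}.\tag{1}$$
Define
$$g_j=\lceil2n(r_j+9r_{j+1})\rceil\le10n,\qquad t(k,j)=20nk+2\sum_{i=j}^{J-1}g_i.$$

We claim that $c_j^Tx$ has the same maximum on $F^{(t(k,j))}$ and $F_I$ for every face $F$ of level $k$ with $F_I\ne\emptyset$. This is clear if $k=0$ or $j=J$. Otherwise we use induction on $k+J-j$. Let $\mu$ be the maximum on $F_I$ and put $Q=F^{(t(k,j+1))}$. By induction, (1), and $\|x\|_1\le n$, the inequality $c_j^Tx\le\mu+g_j$ holds on $Q$.

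Let $e$ be an unfixed proper hyperedge. Since $t(k,j+1)\ge t(k-1,j)\ge k-1$, the inequality $c_j^Tx\le\mu$ holds on the faces $x_e=0$ and $x_e=1$ of $Q$. Suppose that $c_j^Tx\le\alpha$ is valid for an integer $\alpha>\mu$. The face it defines satisfies $0<x_e<1$ and disappears in one round. A second round gives $c_j^Tx\le\alpha-1$. Thus $2g_j$ further rounds prove the claim.

Finally, Lemma 1 gives $t(p,0)\le20np+2J+160nD$. □

**Theorem 3.** *For every partitioned hypergraph $H$, the polytopes $\mathrm P^{\rm LP}_M(H)$ and $\mathrm P^{\rm LP}_{PM}(H)$ have Chvátal rank $O(n\cdot\min\{m,2^pn\})$.*

*Proof.* By Lemma 2 we may assume that the integer hull is nonempty. By (F2) and Hadamard's inequality, its cone of valid inequalities has integral generators with entries at most $(n+1)^{(m+1)/2}$ in absolute value. Lemma 2 with $y=c$ gives the bound $O(nm)$.

For the second bound, let $c^Tx\le\mu$ be valid for the integer hull. For every matching $S$ of proper hyperedges, LP duality gives a vector $y^S$ on the vertices missed by $S$ with
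$$c(S)+\sum_v y^S_v\le\mu,\qquad c_{vw}\le y^S_v+y^S_w\quad\text{for all edges }vw\text{ avoiding }S.\tag{2}$$
In the matching case we also have $y^S\ge0$. In the perfect matching case $S$ may have no completion. Then the dual is unbounded, so $y^S$ still exists.

Raise each $c_{vw}$ to the least of its bounds in (2). The inequality remains valid and implies the old one. Fix for every edge a matching $S$ attaining this bound, and substitute $y^S_v+y^S_w$ for $c_{vw}$. Then (2), with the sign constraints if present, defines a cone in $D=O(2^pn)$ variables. Each of its points gives a valid inequality, which depends linearly on the point.

The system has entries $0,\pm1$. At most $2^p$ rows have up to $2n+1$ nonzero entries, and the others have at most four. So the cone has integral generators with entries of absolute value $2^{O(2^pn)}$. Lemma 2 applies to each generator and gives the bound $O(2^pn^2)$. □

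## 4 Lower Bounds

Rothvoß and Sanità [9] follow a line segment that leaves the integer hull and show that each round removes only a small fraction of it. The next definition and lemma put their argument in a form that suits us.

**Definition.** Let $P$ be a rational polytope, $x\in P_I$, and $h(c)=\max_{y\in P_I}c^T(y-x)$. The pair $(x,u)$ is a *$(\gamma,\lambda)$-segment* of $P$ if

* $x+u\in P$, and $x+\varepsilon u\notin P_I$ for $0<\varepsilon\le1$;
* every integral $c$ with $h(c)<\min\{\gamma,c^Tu\}$ satisfies $c^Tu\ge\gamma2^\lambda$.

**Lemma 4.** *Let $(x,u)$ be a $(\gamma,\lambda)$-segment of $P$ with $\gamma\ge2$ and $\lambda>0$, and put $x^*=x+2^{-\lambda/2}u$.*

*(a) An integral inequality $c^Ty\le\mu$ that is valid for $P_I$ and violated by $x^*$ has $c^Tu\ge2^{\lambda/2}$.*

*(b) Every rational polytope $Q$ with $P_I\cup\{x^*\}\subseteq Q\subseteq P$, in particular $P$, has Chvátal rank greater than $\gamma\lambda/4$.*

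*Proof.* For integral $c$ and $2^{-\lambda}\le\varepsilon\le1$ we have
$$h(c)<\varepsilon c^Tu\quad\Longrightarrow\quad\varepsilon c^Tu\ge\gamma.\tag{3}$$
This is immediate if $h(c)\ge\gamma$, and follows from the definition otherwise. It implies (a).

For (b), let $x+\varepsilon u\in Q^{(t)}$ with $\varepsilon$ in this range, and put $x'=x+(1-1/\gamma)\varepsilon u$. Let $c$ be integral and let $\mu$ be the maximum of $c^Ty$ on $Q^{(t)}$.

1\. Case: $\varepsilon c^Tu\le h(c)$. Then $c^Tx'$ is at most the maximum on $P_I$, which is at most $\lfloor\mu\rfloor$.

2\. Case: $\varepsilon c^Tu>h(c)$. Then (3) gives $c^Tx'\le\mu-1\le\lfloor\mu\rfloor$.

Hence $x'\in Q^{(t+1)}$. Since $(1-1/\gamma)^t\ge4^{-t/\gamma}\ge2^{-\lambda/2}$ for $t\le\gamma\lambda/4$, each of these closures contains a point outside $P_I$. □

As in [3], we move lower bounds between polytopes by affine maps. A map $\psi(x)=Nx+b$ with integral $N,b$ *embeds* $P$ into $Q$ if $\psi(P)\subseteq Q$ and $\psi(P\setminus P_I)\cap Q_I=\emptyset$. Then $\psi(P_I)\subseteq Q_I$. So the value $h(c)$ at $\psi(x)$ is at least the value $h(N^Tc)$ at $x$, and a $(\gamma,\lambda)$-segment $(x,u)$ of $P$ gives the $(\gamma,\lambda)$-segment $(\psi(x),Nu)$ of $Q$.

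Itai [8] shows that two-commodity flows can encode general linear systems. In our construction, the choices of proper hyperedges play the role of commodities. To make $\gamma$ large, a single choice must test $\Omega(n)$ equations at once, so that their errors add up. We first choose the equations.

**Lemma 5.** *For every large $L$ there are $b_0,\dots,b_{L-1}\in\{\pm1\}$ with the following property. If integers $X_0,\dots,X_L,Y_0,\dots,Y_L$ satisfy*
$$R:=|Y_L|+\sum_{j<L}\big(|X_{j+1}-X_j|+|Y_{j+1}-3Y_j+b_jX_j|\big)\le L/20,$$
*then $X_0\le3R$ or $X_0\ge2^{L/4}$.*

*Proof.* Suppose that $b$ fails, and take a witness with $3R<X_0<2^{L/4}$. The numbers $r_j=Y_{j+1}-3Y_j+b_jX_0$ satisfy $|r_j|\le R$. From
$$3Y_j=b_jX_0+Y_{j+1}-r_j$$
and $|Y_L|\le R$, backward induction gives $|Y_j|\le(X_0+R)/2$. Hence $|Y_{j+1}-r_j|<X_0$, and $b_j$ is the sign of $Y_j$.

Thus $b$ can be reconstructed, one entry at a time, from $X_0$, $Y_0$, and the $2L$ errors $X_{j+1}-X_j$ and $Y_{j+1}-3Y_j+b_jX_j$. There are at most $3\cdot2^{L/2}$ choices of $(X_0,Y_0)$. The number of error vectors is at most
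$$32^{L/20}\Big(\sum_{i\in\mathbb Z}32^{-|i|}\Big)^{2L}=2^{L/4}(33/31)^{2L}\le2^{0.45L}.$$
So at most $3\cdot2^{0.95L}<2^L$ sign vectors fail. □

Next we express these equations by cycles, using the standard device of filling a closed walk with a disc. Cycles and walks may traverse arcs in either direction. We write $\chi_Z$ for the signed incidence vector of a cycle $Z$.

**Lemma 6.** *For every large $L$ there is an oriented simple graph $\Gamma$ on nodes $1,\dots,N$, where $N=O(L)$, with a cycle $Z_0$ and a family $\mathcal Z$ of chordless cycles such that:*

*(a) Every node and arc lies on a cycle of $\mathcal Z$. Two nodes on the same cycle of $\mathcal Z$ differ by at most a constant $\beta_0$.*

*(b) Some real vector $a$ has $a^T\chi_{Z_0}=1$ and $a^T\chi_Z=0$ for all $Z\in\mathcal Z$.*

*(c) If $c$ is integral and $R:=\sum_{Z\in\mathcal Z}|c^T\chi_Z|\le L/20$, then $c^T\chi_{Z_0}\le3R$ or $c^T\chi_{Z_0}\ge2^{L/4}$.*

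*Proof.* Take a path $o_0,\dots,o_L$. Attach two directed triangles at each $o_j$, with incidence vectors $\xi_j$ and $\zeta_j$. Let $Z_0$ be the triangle with vector $\xi_0$. With $b$ from Lemma 5, each of
$$\xi_{j+1}-\xi_j,\qquad \zeta_{j+1}-3\zeta_j+b_j\xi_j\quad(j<L),\qquad\zeta_L\tag{4}$$
is the signed incidence vector of a closed walk of length between $3$ and $17$.

For each such walk $v_1,\dots,v_r$, add a cycle on new nodes $v_1',\dots,v_r'$, whose arcs copy the directions of the traversed arcs. Also add the arcs $(v_i,v_i')$. Put the new cycle and the $r$ quadrilaterals $v_iv_{i+1}v_{i+1}'v_i'$ into $\mathcal Z$. They are chordless, and their vectors sum to the vector of the walk. Numbering all nodes in the order of the index $j$ for which they were created gives (a).

For (b), choose $a$ on the triangles so that $a^T\xi_j=1$ and $a$ vanishes on (4). This is possible by backward recursion from $a^T\zeta_L=0$. Put $a=0$ on the path and on the arcs $(v_i,v_i')$, and give each copied arc the value of its original.

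For (c), apply Lemma 5 to $X_j=c^T\xi_j$ and $Y_j=c^T\zeta_j$. Their total error is at most $R$, since every cycle of $\mathcal Z$ belongs to only one walk. □

The next lemma is the central step. It gives a weighted bipartite graph in which deleting $O(1)$ vertices selects a whole class of these cycles. The cheapest perfect matchings can then vary independently along every selected cycle.

**Lemma 7.** *There are positive integers $K,\beta$ and a constant $\eta>0$ such that for every large $L$ the following exist:*

* *a bipartite graph $B$ with $O(L)$ vertices, numbered $1,2,\dots$ on each side, and vectors $w,a,u$ on its edges;*
* *a family of nonempty subgraphs, called cells, each with one of $K$ colors;*
* *for each cell $C$, a fractional perfect matching $x_C$ of $C$ and a vector $z_C$, both zero outside $C$.*

*They have these properties:*

*(a) The numbers of two vertices in a common edge or cell differ by at most $\beta$. The cells of one color are disjoint and cover all but $O(1)$ vertices.*

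*(b) For each color $k$ there is a vertex potential $y^k$ with the following property. On an edge $ij$ whose ends are both covered by cells of color $k$, the reduced weight $w_{ij}-y_i^k-y_j^k$ is zero if $ij$ belongs to such a cell, and positive otherwise.*

*(c) The vectors $x_C\pm\eta z_C$ are fractional perfect matchings of $C$. Every perfect matching $x$ of $C$ has $a^Tx=a^Tx_C$.*

*(d) The vector $u$ sums to zero at every vertex, $w^Tu=0$, $a^Tu=1$, and $\sum_Cx_C\ge\eta|u|$ componentwise.*

*(e) If $c$ is integral and $R(c):=\sum_C|c^Tz_C|\le L/20$, then $c^Tu\le3R(c)$ or $c^Tu\ge2^{L/4}$.*

*Proof.* *Shares.* Take $\Gamma$ from Lemma 6. Each cycle of $\mathcal Z$ meets $O(1)$ others. Color the cycles with colors $1,\dots,K$, where $K$ is a constant, so that cycles of the same color are disjoint.

Let $\pi_k(v)$ be the least node of the cycle of color $k$ through $v$, or $v$ itself if there is no such cycle. Then $0\le v-\pi_k(v)\le\beta_0$. As the cycles are chordless, an arc $e=(v,v')$ has $\pi_k(v)=\pi_k(v')$ exactly if it lies on a cycle of color $k$.

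Put $f^k_e=0$, $\frac12$, or $1$ according as $\pi_k(v')-\pi_k(v)$ is negative, zero, or positive. Under color $k$, the arc gives the *share* $f^k_e$ to its head and $1-f_e^k$ to its tail. The *load* of a node is the sum of its shares. It is an integer, since a node receives either two half shares or none.

*Signal arcs.* We add arcs so that almost all loads become independent of the color. For $k=2,\dots,K$, let $d_v$ be the load of $v$ in $\Gamma$ under color $k$ minus its load under color $k-1$. We have $\sum_vd_v=0$. All $d_v$ and all partial sums $d_1+\dots+d_v$ are $O(1)$, because only $O(1)$ arcs join $\{1,\dots,v\}$ to its complement.

Choose a positive integer constant $q$ that bounds all $|d_v|$. Form two nondecreasing lists of length $qN$. The list $(t_i)$ contains each node $q$ times, and the list $(h_i)$ contains each node $v$ exactly $q-d_v$ times. Both $t_i$ and $h_i$ equal $i/q+O(1)$. We can therefore choose a constant $r$ with
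$$2K\beta_0<h_{i+r}-t_i=O(1)\qquad(1\le i\le qN-r).$$
Add the *signal arcs* $(t_i,h_{i+r})$ of *step* $k$, allowing parallel arcs. For such an arc, put $f_e^{k'}=0$ if $k'<k$ and $f_e^{k'}=1$ if $k'\ge k$.

When the color changes from $k-1$ to $k$, these arcs change the load of $v$ by $-d_v$, unless $v$ occurs among the first $r$ heads or the last $r$ tails. Signal arcs of other steps do not change their shares. So the total load $\ell_v^k$ is independent of $k$ for all but $O(1)$ nodes. Degrees and arc lengths remain bounded.

Put $w_e=0$ on $\Gamma$, and $w_e=(k'-\frac12)(v'-v)$ on a signal arc $(v,v')$ of step $k'$. For every arc $e=(v,v')$,
$$w_e-k\big(\pi_k(v')-\pi_k(v)\big)\ \text{ is positive, zero, or negative as }\ f^k_e=0,\ \tfrac12,\ \text{or }1.\tag{5}$$
On $\Gamma$ this is the definition of $f^k$. On a signal arc, the expression differs from $(k'-k-\frac12)(v'-v)$ by at most $K\beta_0<(v'-v)/2$, so it has the same sign.

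*The graph and its cells.* One side of $B$ consists of all arcs, ordered by their tails. The other side consists of $\max_k\ell_v^k$ *slots* for each node $v$, ordered by $v$. Join every arc to all slots of its two ends. The number of slots of nodes $1,\dots,v$ and the number of arcs with tail at most $v$ differ by $O(1)$. Hence the numbers of adjacent vertices differ by $O(1)$.

Under color $k$, spread each share given to $v$ equally over the first $\ell_v^k$ slots of $v$. This fractional matching fully covers all arcs and these slots, and it misses only $O(1)$ slots. The components of its support are the cells of color $k$, and its restrictions are the $x_C$. Each cell belongs to a cycle of color $k$ or to a single node. This proves (a).

Transfer $w$ and the vector $a$ of Lemma 6 to $B$, taking $a_e=0$ on signal arcs. An edge from $e$ to a slot of its head gets the value of $e$, and an edge to a slot of its tail gets zero. Give each slot of $v$ the potential $k\pi_k(v)$, and give $e=(v,v')$ the potential $\min\{w_e-k\pi_k(v'),-k\pi_k(v)\}$. Then (5) proves (b).

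For a vector $\chi$ on the arcs of $\Gamma$, let $\varphi(\chi)$ have value $\chi_e$ on the edge from $e$ to the first slot of its head, value $-\chi_e$ on the edge to the first slot of its tail, and value zero elsewhere. These slots exist because every node lies on a cycle of $\mathcal Z$. The linear map $\varphi$ is integral. If $\chi$ is a circulation, then $\varphi(\chi)$ sums to zero at every vertex.

Put $z_C=\varphi(\chi_Z)$ for the cell of a cycle $Z$, and $z_C=0$ for all other cells. Put $u=\varphi(\chi_{Z_0})$, and let $\eta>0$ be a constant with $2\eta\,\ell_v^k\le1$ for all $v,k$. Then $x_C\ge\eta|z_C|$, which gives the first part of (c).

A perfect matching of a cell assigns each of its arcs to an end and preserves the loads. In the cell of a single node there is no choice of ends. In the cell of $Z$, the change of the head shares is a circulation on $Z$, hence a multiple of $\chi_Z$. So Lemma 6(b) completes (c).

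Property (d) holds because each arc of $Z_0$ has weight zero and lies on a cycle of $\mathcal Z$. Property (e) is Lemma 6(c) applied to $\varphi^Tc$. □

We now use hyperedges to select the cells.

**Definition.** A *switch* for $B$ is a hypergraph $G$ together with a partition of the cells into *states*. The hypergraph arises from $B$ by identifying vertices on the same side, without creating parallel edges, and adding new vertices and *control hyperedges*. Control hyperedges may be parallel. We require:

* **(S1)** The cells of a state $S$ have one color, and no two of their vertices are identified. A matching $T_S$ of control hyperedges covers exactly the remaining vertices of $G$. It contains a hyperedge $g_S$ that lies in no other $T_{S'}$.
* **(S2)** The control hyperedges of every perfect matching of $G$ form one of the sets $T_S$.
* **(S3)** There is a weight vector $\bar w$ on the edges of $B$ with $\bar w^Tu=0$ such that, for each $S$, the cheapest completions of $T_S$ by edges of $B$ to a perfect matching are exactly the unions of perfect matchings of the cells of $S$.

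**Lemma 8.** *Let $L$ be large, and let $G$ be a switch with $\nu$ vertices, $M$ states, and control hyperedges of total size $\sigma$. There is a partitioned hypergraph $H$ with part size at most two such that $\mathrm P^{\rm LP}_{PM}(H)$ has an $\big(\frac{\eta L}{20M},\frac L5\big)$-segment. It has $\nu+2\sigma$ vertices per side, $O(L+\sigma)$ edges, and $\sigma$ proper hyperedges, which are pairwise disjoint.*

*Proof.* We first find the segment in $P=\mathrm P^{\rm LP}_{PM}(G)$. Identify $T_S$ with its incidence vector and put
$$x=\frac1M\sum_S\Big(T_S+\sum_{C\in S}x_C\Big),\qquad \bar u=\frac{\eta}{3M}u,\qquad\gamma=\frac{\eta L}{20M}.$$
Since the cells are bipartite, $x\in P_I$. Lemma 7(d) gives $x+\bar u\in P$.

Suppose that $x+\varepsilon\bar u$ with $\varepsilon>0$ is a convex combination of perfect matchings. The coordinates $g_S$ show that each state has total coefficient $1/M$. As $\bar w^T\bar u=0$, the weight of the combination is the average of the minimum weights of the states. So every matching used is cheapest in its state. By (S3) and Lemma 7(c), we get $a^T(x+\varepsilon\bar u)=a^Tx$. This contradicts $a^Tu=1$.

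Let $c$ be integral. Replacing each $x_C$ by the better of $x_C\pm\eta z_C$ shows that $h(c)\ge\eta R(c)/M$. If $h(c)<\min\{\gamma,c^T\bar u\}$, then $R(c)<L/20$ and $c^Tu>3R(c)$. Lemma 7(e) now gives
$$c^T\bar u\ge\frac{\eta}{3M}2^{L/4}\ge\gamma2^{L/5}.$$
So $(x,\bar u)$ is a $(\gamma,L/5)$-segment.

To construct $H$, we combine the doubling of vertices in [1] with a ring, as in the usual reduction to three-dimensional matching [6]. Each vertex $v$ of $G$ gets copies $v^0$ on side $0$ and $v^1$ on side $1$. An edge $vv'$ coming from $B$, with $v$ on the first side of $B$, gets a first copy $\{v^0,v'^1\}$ and a second copy $\{v'^0,v^1\}$.

For a control hyperedge $g=\{v_1,\dots,v_r\}$, add vertices $p_i,p_i'$ on side $0$ and $q_i,q_i'$ on side $1$. With indices modulo $r$, add the hyperedges
$$\{p_i,p_i',q_i,q_i'\},\qquad\{v_i^0,q_i\},\qquad\{p_i,v_i^1\},\qquad\{p_i',q_{i+1}'\}.$$
The parts are the pairs $\{p_i,p_i'\}$ and $\{q_i,q_i'\}$ and the remaining single vertices. The stated sizes follow.

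Define $\psi(x)$ by giving both copies of an edge $e$ the value $x_e$, the $3r$ edges in the ring of $g$ the value $x_g$, and its proper hyperedges the value $1-x_g$. Then $\psi(P)\subseteq\mathrm P^{\rm LP}_{PM}(H)$.

In each ring, a perfect matching of $H$ uses either all edges or all proper hyperedges. Reading off the rings and the first copies therefore gives a perfect matching of $G$. This reading is a linear left inverse of $\psi$, so $\psi$ is an embedding. □

We may also pad $H$. Suppose that $H$ is a subhypergraph of $H'$, and that a matching of $H'$ covers exactly the vertices outside $H$. Extend vectors by one on this matching and by zero elsewhere. This identifies $\mathrm P^{\rm LP}_{PM}(H)$ with a face of both $\mathrm P^{\rm LP}_{PM}(H')$ and $\mathrm P^{\rm LP}_M(H')$, so it is an embedding into both.

**Theorem 9.** *There is a constant $p_0$ with the following property. For every large $n$ there is a partitioned hypergraph $H$ with part size at most two, $n$ vertices per side, $O(n)$ edges, and at most $p_0$ proper hyperedges, such that $\mathrm P^{\rm LP}_M(H)$ and $\mathrm P^{\rm LP}_{PM}(H)$ have Chvátal rank $\Theta(n^2)$.*

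*Proof.* Let the states be the $K$ color classes. Add a vertex $\rho$ to $B$. For each color, add one control hyperedge consisting of $\rho$ and the vertices missed by the cells of that color. Every perfect matching uses exactly one of these hyperedges. By Lemma 7(a) and (b), this is a switch with $\bar w=w$, $M=K$, and $\sigma=O(1)$.

Choose $L=\Theta(n)$ so that the hypergraph of Lemma 8 has at most $n$ vertices per side, and pad it with disjoint edges. We obtain an $(\Omega(n),\Omega(n))$-segment. Lemma 4 gives the lower bound, and Theorem 3 gives the upper bound. □

For $D_n$ we take $L=\Theta(n^2)$ and fold the long graph $B$ onto $O(n)$ vertices. Slightly different moduli on the two sides keep its edges apart.

**Theorem 10.** *Let $n$ be even and large, and let $D_n^-\subseteq H\subseteq D_n$. Then $\mathrm P^{\rm LP}_M(H)$ and $\mathrm P^{\rm LP}_{PM}(H)$ have Chvátal rank $\Theta(n^3)$.*

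*Proof.* Theorem 3 gives the upper bound. For the lower bound, let $s$ be a large integer and put
$$\Delta=2\beta+1,\qquad n_1=4s,\qquad n_2=4s+\Delta,\qquad L=\lfloor\alpha s^2\rfloor.$$
Here the constant $\alpha>0$ is so small that all vertex numbers of $B$ are at most $4s^2/\Delta$.

*Folding.* Identify the vertices of the first side modulo $n_1$ and those of the second side modulo $n_2$. Consider an edge $ij$ and vertices $i'=i-tn_1$ and $j'=j-t'n_2$ of $B$ with $|i'-j'|\le2s$. Then $|t'|\Delta\le s$, and
$$|t-t'|\,n_1=|(i-j)-(i'-j')+t'\Delta|\le\beta+3s<n_1.$$
Therefore
$$t'=t\qquad\text{and}\qquad i'-j'=i-j+t\Delta.\tag{6}$$
If $i'j'$ is also an edge, then $|t|\Delta\le2\beta$, so $t=0$. Thus no parallel edges arise.

*States.* Split the vertex numbers into consecutive intervals of length $s$. A state consists of all cells of one color whose least vertex number lies in a given interval. Empty states are omitted. There are $M=O(s)$ states. The numbers of two vertices of a state differ by at most $s+\beta\le2s$, so no two of these vertices are identified.

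*Control.* Add a vertex $\rho$. For each residue $v$ on either side, add vertices $v^-,v^+$ and the control hyperedges
$$\{v^-,v^+\}\qquad\text{and}\qquad\{v^+,v,(v+1)^-\}.$$
For each state $S$, add a control hyperedge $g_S$ containing $\rho$ and the following vertices for each side. Let $[i_1,i_2]$ be the smallest interval containing the numbers of the vertices of $S$ on that side. Then $g_S$ contains $i_1^+$, $(i_2+1)^-$, and the residues of the vertices in $[i_1,i_2]$ not covered by $S$. By Lemma 7(a), $|g_S|=O(1)$.

A perfect matching contains exactly one $g_S$. As $(i_2+1)^-$ is covered, the triples at $i_2+1,i_2+2,\dots,i_1-1$ are forced in cyclic order. As $i_1^+$ is covered, the pairs at $i_1+1,\dots,i_2$ are forced. Together with $g_S$, these hyperedges cover exactly the vertices outside the cells of $S$. Every other control hyperedge meets one of them. This proves (S1) and (S2).

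*Weights.* For a sufficiently large $\Lambda$, put
$$\bar w_{ij}=w_{ij}+\Lambda\Big(\frac{i^2}{n_1}-\frac{j^2}{n_2}\Big),$$
where $i,j$ are the numbers before folding. Lemma 7(d) gives $\bar w^Tu=0$.

Fix a state $S$ of color $k$. Give its vertices $i'$ on the first side and $j'$ on the second side the potentials $y^k_{i'}+\Lambda i'^2/n_1$ and $y^k_{j'}-\Lambda j'^2/n_2$. Suppose that an edge $ij$ joins $i'$ and $j'$ after folding. By (6), its reduced weight is
$$w_{ij}-y^k_{i'}-y^k_{j'}+\Lambda\, t\big(2(i-j)+t\Delta\big).$$

1\. Case: $t\ne0$. The coefficient of $\Lambda$ is at least $|t|(|t|\Delta-2\beta)\ge1$. So the reduced weight is positive.

2\. Case: $t=0$. By Lemma 7(b), the reduced weight is zero on the cells of $S$ and positive elsewhere.

This proves (S3).

The switch has $\nu,\sigma,M=O(s)$. Choose $s=\Theta(n)$ with $\nu+2\sigma\le n$. The proper hyperedges in Lemma 8 are disjoint, so its hypergraph is isomorphic to a subhypergraph of $D_n^-$. After padding, both polytopes have an $(\Omega(n),\Omega(n^2))$-segment. Lemma 4 completes the proof. □

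## 5 Polyhedral Consequences

We finish with the consequences for the inequalities considered in [1].

**Theorem 11.** *There is a constant $\kappa>0$ such that the following holds for large even $n$. Add to $\mathrm P^{\rm LP}_M(D_n)$ or $\mathrm P^{\rm LP}_{PM}(D_n)$ all inequalities $c^Tx\le\mu$ that are valid for its integer hull and have integral $c$ with $\|c\|_\infty\le2^{\kappa n^2}$. The resulting polytope still has Chvátal rank $\Omega(n^3)$. In particular, both $\mathrm P_M(D_n)$ and $\mathrm P_{PM}(D_n)$ have a facet that no such inequality defines.*

*Proof.* The segment $(x,u)$ from Theorem 10 has $\lambda=\Omega(n^2)$ and $\|u\|_1\le2n$. By Lemma 4(a), a valid integral inequality that cuts off $x^*$ has $\|c\|_\infty\ge2^{\lambda/2}/(2n)$. For small $\kappa$, the point $x^*$ therefore satisfies all added inequalities, and Lemma 4(b) applies. The statement about facets follows because each integer hull has the same dimension as its relaxation [1, Theorems 3 and 4]. □

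Theorem 11 covers all clique inequalities. The generalized odd set inequalities of [7] follow from clique inequalities by one round of cuts, so they do not lower the order of the rank either.

For Theorem 9, recall from [1] that the column of a hyperedge of size four is a sum of two columns of the incidence matrix of $K_{n,n}$. By multilinearity, all subdeterminants in our example are at most $2^{p_0}$ in absolute value. An optimal matching can be found by solving at most $2^{p_0}$ bipartite matching problems. Thus the quadratic rank of [9], which is optimal by [4], already occurs for a totally unimodular $0,1$ matrix with a bounded number of additional $0,1$ columns.

Our lower bounds concern exact descriptions. The points that survive the cuts are exponentially close to the integer hull, so they give no large integrality gap. Finally, Theorem 3 shows that cubic rank needs at least $\log_2n-O(1)$ proper hyperedges, and Theorem 10 shows that $n/2$ suffice. We leave the least such number open.
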